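# The Effective Memory of Online Weak-form Identification

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the asymptotically optimal trade-off between memory, accuracy and noise for the temporal test function in online weak-form identification of partial differential equations (PDEs). Suppose that $K$ snapshots are stored and that discrete integration by parts must be exact for polynomials of degree below $p$. We show that only the central $\sqrt{K^2-p^2/4}$ snapshots can be used. Every stable test function is exponentially small on the other snapshots, while every smooth profile supported on the central ones becomes exact after a negligible correction. For a time derivative of order $r$, the least possible noise variance is therefore asymptotic to an explicit constant times $(K^2-p^2/4)^{-r-1/2}$. We prove the corresponding law for exponential accuracy on band-limited signals, and obtain the least delay with which an abrupt change can enter the regression. A hand computation also accounts for the size of a spurious term reported for the three-dimensional wave equation.

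## 1. Context and Motivations

Sparse regression identifies a differential equation from data by selecting a few terms from a library [1]. Its weak-form version, WSINDy [11], moves all derivatives onto a test function and thereby averages the noise. Messenger, Dall'Anese and Bortz [12] turned WSINDy into an online method, in which only the last $K=K_{\rm mem}$ snapshots are stored and the temporal test function has to fit inside them.

A short window does two kinds of harm. It averages less noise, and integration by parts, which is exact for integrals, fails for sums of $K$ terms. For the wave equation in three dimensions, the choice $K=9$ in [12] produced a spurious term of about $-0.8u$, which the authors attributed to the second effect. This suggests a question. *If a test function on $K$ snapshots must integrate by parts to a prescribed accuracy, how many of the snapshots remain available for averaging noise?*

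Test functions have been selected from the spectrum of the data [11, 2], and by estimating the quadrature error as a function of the support radius [18]. Recent streaming work reduces the storage needed for each snapshot [9]. Matched smoothing and differentiation stencils appear in filter design [4] and in the discovery of dynamics by linear multistep methods [7], and [5] compares weak and strong forms as convolutions. To our knowledge, the optimal trade-off over all test functions has not been determined.

The closest mathematical results concern equispaced grids. Stable quadrature for a fixed weight such as Lebesgue measure is limited to degree $O(\sqrt K)$; see [6]. Rakhmanov [13, 14] showed that a polynomial of degree $\alpha K$ bounded on $K$ equispaced points of $[-1,1]$ is controlled for $|t|<\sqrt{1-\alpha^2}$, while outside it can be exponentially large; see also [8]. For polynomial exactness we find Rakhmanov's radius for a grid of $2K$ points. For first derivatives one might anticipate this by counting each node twice. For higher derivatives the data $f(k),f^{(r)}(k)$ are lacunary and do not force double zeros, and the band-limited problem does not involve polynomials. Our proofs use the classical method of comparison with a subharmonic function [15], combined with a three-term relation between aliased frequencies. They do not depend on the results just cited.

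For every order of derivative and both notions of accuracy, we identify an *effective window*. We prove that (1) accurate stable test functions are negligible outside it, (2) every smooth profile inside it can be made accurate, and (3) its length determines the optimal variance and delay, including the leading constants. In particular, exactness of any order $p=o(K)$ is asymptotically free, whereas spline test functions pay a factor of order at least $p^{r+1/2}$ in variance.

### 1.1. Notation

We write $K=2m+1$ and index vectors $\mathbf a\in\mathbb R^K$ by $k=-m,\dots,m$, with $k=m$ the newest snapshot. The complex variable is $s=x+iy$. The order $r\ge1$ is fixed, and
$$\kappa_r=(2r+1)\left(\frac{(2r)!}{r!}\right)^2,\qquad \kappa_1=12,\quad \kappa_2=720 .$$
Constants $C,\delta>0$ may change from line to line. They may depend on fixed parameters, but not on $m$, the stencils or the function $f$ being tested. A quantity is $O(m^{-\infty})$ if it is $O(m^{-q})$ for every $q$.

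## 2. Problem Formulation

Consider a PDE with left-hand side $\partial_t^ru$ and a library containing only spatial derivatives, as in the experiments of [12]. Integration against a spatial test function, which we regard as exact, gives
$$v^{(r)}(t)=\sum_j\mathbf w^\star_j\,g_j(t).$$
Let $t_c$ be the center of the stored window, and let $\phi$ be a temporal test function in grid units. The corresponding row of the linear system $\mathbf b\approx\mathbf G\mathbf w$ is
$$b=\Delta t^{-r}\sum_k\mathbf d_k\,v(t_c+k\Delta t),\qquad G_j=\sum_k\mathbf a_k\,g_j(t_c+k\Delta t),\tag{2.1}$$
where $\mathbf a_k=\phi(k)$ and $\mathbf d_k=(-1)^r\phi^{(r)}(k)$. The algorithm sees $\phi$ only through the *pair* $(\mathbf a,\mathbf d)$. Every pair in $\mathbb R^K\times\mathbb R^K$ arises from some $\phi\in C_c^\infty(-m-\frac12,m+\frac12)$, so we work with pairs.

The failure of integration by parts is measured by
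$$\mathcal E(f)=\sum_k\mathbf d_kf(k)-\sum_k\mathbf a_kf^{(r)}(k).$$
For exact data and constant coefficients, the residual of the true equation in (2.1) is $\Delta t^{-r}\mathcal E(v(t_c+\cdot\,\Delta t))$. The symbol of $\mathcal E$ is
$$R(s):=\mathcal E(e^{s\,\cdot})=D(s)-s^rA(s),\qquad A(s)=\sum_k\mathbf a_ke^{ks},\quad D(s)=\sum_k\mathbf d_ke^{ks}.$$
A pair is *exact of order $p$* if $\mathcal E$ annihilates all polynomials of degree less than $p$. For $0\le\beta\le\pi$ and $\gamma>0$, a pair is *$(\beta,\gamma)$-accurate* if

- for $\beta=0$, it is exact of order $\gamma m$;
- for $\beta>0$, it satisfies $|R(i\omega)|\le e^{-\gamma m}$ for all $|\omega|\le\beta$.

Here $\beta$ is the bandwidth in grid units, and $\beta=\pi$ is the Nyquist frequency.

Independent noise of variance $\sigma^2$ in the samples of $v$ gives $b$ the variance $\sigma^2\Delta t^{-2r}\|\mathbf d\|_2^2$. Errors in the library values are amplified by at most $\|\mathbf a\|_1$. We call a pair *admissible* if $\sum_k\mathbf a_k=1$ and $\|\mathbf a\|_1\le2$. This includes every normalized nonnegative test function.

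> **Problem:** Find the asymptotics, as $m\to\infty$, of
> $$V_m(\beta,\gamma)=\inf\left\{\|\mathbf d\|_2^2:\ (\mathbf a,\mathbf d)\text{ is admissible and }(\beta,\gamma)\text{-accurate}\right\},$$
> with $\inf\emptyset=\infty$, and determine which snapshots such pairs can use.

## 3. Standard Test Functions

If an admissible pair is exact of order $r+1$, then $\mathbf d$ is an unbiased linear estimator of the $r$th derivative of a polynomial of degree $r$. Testing against the discrete Legendre polynomial of degree $r$ gives the least-squares bound
$$\|\mathbf d\|_2^2\ \ge\ \frac{\kappa_r}{\prod_{j=-r}^r(K+j)}=(1+o(1))\,\kappa_rK^{-2r-1}.\tag{3.1}$$
Familiar ways of reaching order $p\ge r+2$ fall short of this benchmark. The following comparisons are not used in the proofs.

*Local polynomial differentiation* [16] with a pointwise library has $\mathbf a$ concentrated at $k=0$. Testing against a Chebyshev polynomial on $[-m,m]$, of degree $p-1$ or $p-2$ and with the parity of $r$, gives $\|\mathbf d\|_2^2\gtrsim p^{2r}K^{-2r-1}$.

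*B-splines* [10] of order $p$ with integer knot spacing $h\le K/p$ are exact of order $p$, by the Strang–Fix conditions [17]. Poisson summation gives $|D(i\omega)|\gtrsim|\omega|^r$ for $|\omega|\le1/(h\sqrt p)$, and hence $\|\mathbf d\|_2^2\gtrsim p^{r+1/2}K^{-2r-1}$.

*Multistep formulas* do better when convolved with a smooth window. For $r=1$, the $q$-step formula of maximal order [3] is exact through degree $2q$. Taking $q\approx p/2$ leaves about $K-p/2$ points for the window. We show next that the optimal length is $\sqrt{K^2-p^2/4}$.

## 4. Optimal Test Functions

For $\beta<\theta<2\pi$, define
$$\Gamma_0(\theta)=4\sin\frac\theta4,\qquad \Gamma_\beta(\theta)=\int_\beta^\theta\left(\frac{\cos(\omega/2)-\cos(\theta/2)}{\cos(\beta/2)-\cos(\omega/2)}\right)^{1/2}d\omega\quad(\beta>0).$$
Each $\Gamma_\beta$ is continuous and strictly increasing. Its range is $(0,\gamma_\beta^*)$, where
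$$\gamma_0^*=4,\qquad\gamma^*_\beta=4\log\cot(\beta/8)\quad(\beta>0).$$
The last value follows by substituting $z=\sin(\omega/4)$ at $\theta=2\pi$. For $0<\gamma<\gamma^*_\beta$, define the *effective fraction*
$$\ell_\beta(\gamma)=\frac{\cos(\theta/4)}{\cos(\beta/4)},\qquad\text{where }\ \Gamma_\beta(\theta)=\gamma.\tag{4.1}$$
It decreases continuously from $1$ to $0$, and $\ell_0(\gamma)=\sqrt{1-\gamma^2/16}$. Unless stated otherwise, $\beta\in[0,\pi]$ and $\gamma\in(0,\gamma_\beta^*)$ are fixed and $\ell=\ell_\beta(\gamma)$.

### 4.1. Effective Window Analysis

We need two lemmas. The first supplies a comparison function, whose period is twice that of $A$ and $D$.

**Lemma 4.1.** *Let $0<\Gamma<\gamma_\beta^*$ and $B=i[-\beta,\beta]+4\pi i\mathbb Z$. There are a continuous subharmonic function $W:\mathbb C\to[-\infty,\infty)$ and a closed set $\Sigma\subset i\mathbb R$ with the following properties.*

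*(i) $W$ is even in $x$, even and $4\pi$-periodic in $y$, and nondecreasing in $y\in[0,2\pi]$.*

*(ii) $W$ is harmonic off $B\cup\Sigma$ and vanishes on $\Sigma$. If $\beta>0$, then $W=-\Gamma$ on $B$. If $\beta=0$, then $W-\Gamma\log|s|$ extends harmonically to $0$.*

*(iii) $W(s)\le|x|$ everywhere, and $W(s)-|x|$ is bounded for $|x|\ge1$.*

*(iv) $W(s+2\pi i)/|x|\to\ell_\beta(\Gamma)$ as $s\to0$ with $x\neq0$.*

The second lemma expresses that a function such as $R$ is determined by its values on two periods. Let $\mathcal X$ be the finite set of real parts of the zeros of $s^r-(s-2\pi i)^r$. It is symmetric about $0$.

**Lemma 4.2.** *Suppose that $F=F_1-s^rF_0$ on the line $\operatorname{Re}s=x$, where $F_0$ and $F_1$ are $2\pi i$-periodic.*

*(i) If $x\notin\mathcal X$, then $|F_0|+|F_1|\le C\sup_{|y|\le2\pi}|F(x+iy)|$ on the line, with $C=C(r,x)$.*

*(ii) For each $X>0$ there is $L=L(r,X)>0$ with the following property. If $|x|\le X$, $\frac{9\pi}4\le\pm y\le\frac{5\pi}2$ and $s_j=s\mp2\pi ij$, then*
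$$|F(s)|e^{-Ly^2}\le\tfrac12\max_{j=1,2}|F(s_j)|e^{-L(\operatorname{Im}s_j)^2}.$$
*Moreover, $W(s_j)\le W(s)$ and $W(s_j+2\pi i)\ge W(s+2\pi i)$ for $j=1,2$.*

The lemmas are proved in Appendices A and B. We apply them on the rectangle
$$Q=\{s:\ |x|\le X,\ |y|\le5\pi/2\},$$
where Lemma 4.2(ii) takes the place of a boundary condition on the horizontal sides. The first theorem shows that accuracy creates a dead zone at each end of the window.

**Theorem 1.** *Let $\ell'>\ell$. There are $C,\delta>0$ such that every $(\beta,\gamma)$-accurate pair satisfies*
$$\sum_{|k|\ge\ell'm}\big(|\mathbf a_k|+|\mathbf d_k|\big)+\max_{0\le j\le r}|\mathcal E(t^j)|\le CNe^{-\delta m},\qquad N:=1+\|\mathbf a\|_1+\|\mathbf d\|_1 .$$

*Proof.* Choose $\tau>1$ with $\tau\ell_\beta(\gamma/\tau)<\ell'$, and take $W$ from Lemma 4.1 with $\Gamma=\gamma/\tau$. By Lemma 4.1(iii), there is $X\ge1$ such that $\tau W\ge X$ on the lines $|x|=X$. With $L$ from Lemma 4.2, set
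$$H(s)=|R(s)|\exp\big(-\tau mW(s)+L(x^2-y^2)\big),\qquad s\in Q.$$
This function is subharmonic in the interior of $Q$ away from $B\cup\Sigma$. If $\beta=0$, then $R$ vanishes at $0$ to order at least $\gamma m=\tau m\Gamma$, so $H$ extends continuously and subharmonically to $0$. Thus $H$ is continuous on $Q$, and it attains its maximum on $\partial Q$, on $\Sigma$, or, when $\beta>0$, on $B\cap Q=i[-\beta,\beta]$.

On $Q$ we have $|R(s)|\le CNe^{m|x|}$. Hence $H\le CN$ on $\Sigma\cap Q$ and on the vertical sides. If $\beta>0$, accuracy gives $H\le1$ on $i[-\beta,\beta]$. On the horizontal sides, Lemma 4.2(ii) gives $H\le\frac12\max_QH$. Therefore $\max_QH\le CN$, and by Lemma 4.1(i),
$$|R(s)|\le CNe^{\tau mW(s)}\le CNe^{\tau mW(x+2\pi i)},\qquad s\in Q.\tag{4.2}$$

By Lemma 4.1(iv), we can fix $x_0\in(0,1]\setminus\mathcal X$ with $\tau W(x_0+2\pi i)<\ell'x_0$. Lemma 4.2(i) and (4.2) bound $A$ and $D$ on the lines $x=\pm x_0$. Their Fourier coefficients there are $\mathbf a_ke^{\pm kx_0}$ and $\mathbf d_ke^{\pm kx_0}$, so
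$$|\mathbf a_k|+|\mathbf d_k|\le CN\exp\big(\tau mW(x_0+2\pi i)-|k|x_0\big).$$
Summing over $|k|\ge\ell'm$ bounds the first term in the theorem. For the second, $W\le-\Gamma/2$ on a small circle about $0$, and $\mathcal E(t^j)=R^{(j)}(0)$. The claim follows from (4.2) and Cauchy's estimate. $\square$

The converse says that accuracy places no restriction on the profile between the dead zones.

**Theorem 2.** *Let $\varphi\in C_c^\infty(-\ell,\ell)$ be real with $\int\varphi=1$, and set*
$$\mathbf a^0_k=m^{-1}\varphi(k/m),\qquad\mathbf d^0_k=(-1)^rm^{-r-1}\varphi^{(r)}(k/m).$$
*For all large $m$ there is a $(\beta,\gamma)$-accurate pair with $\sum_k\mathbf a_k=1$ and*
$$\|\mathbf a-\mathbf a^0\|_1+\|\mathbf d-\mathbf d^0\|_1=O(m^{-\infty}).$$

*Proof.* Let $\mathcal E_0$ be the functional $\mathcal E$ of the pair $(\mathbf a^0,\mathbf d^0)$. If $\beta=0$, let $\mathcal F$ be the space of complex polynomials of degree less than $\gamma m$, with the seminorm
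$$\|f\|=\max_{|k|\le m}\max\big(|f(k)|,|f^{(r)}(k)|\big).$$
If $\beta>0$, let $\mathcal F$ consist of the finite sums $f(t)=\sum_jc_je^{i\omega_jt}$ with distinct $\omega_j\in[-\beta,\beta]$. In this case let $\|f\|$ be the larger of the displayed maximum and $e^{-\gamma m}\sum_j|c_j|$. Steps 1–3 prove that
$$|\mathcal E_0(f)|\le\varepsilon_m\|f\|\quad\text{for all }f\in\mathcal F,\qquad\varepsilon_m=O(m^{-\infty}).\tag{4.3}$$
Step 4 deduces the theorem by duality.

*Step 1: splitting the data.* For $f\in\mathcal F$, let $J_k(s)=(s^rf(k)-f^{(r)}(k))e^{-ks}$ and define
$$J=\sum_{|k|\le m}J_k,\qquad T_+=-\sum_{k>m}J_k\quad(x>0),\qquad T_-=\sum_{k<-m}J_k\quad(x<0).$$
For $f(t)=e^{zt}$ with $z$ imaginary, summing the geometric series gives
$$T_\pm(s)=(s^r-z^r)\,\frac{e^{\pm(m+1/2)(z-s)}}{2\sinh((z-s)/2)},\qquad T_+-T_-=J.\tag{4.4}$$
The pole at $s=z$ cancels. The case $f(t)=t^j$ follows by differentiating $j$ times in $z$ at $0$.

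Consequently, for every $f\in\mathcal F$, both $T_\pm$ continue analytically to a neighborhood of $Q$ with the set
$$Z=i[-\beta,\beta]+\{-2\pi i,\,2\pi i\}$$
removed, and $T_+-T_-=J$ there. If $\beta=0$, the singularities on $Z$ are poles of order less than $\gamma m+1$. We also have
$$|J(s)|\le K(1+|s|^r)e^{m|x|}\|f\|.\tag{4.5}$$

*Step 2: bounding the two parts.* Let $\operatorname{supp}\varphi\subset[-\ell_0,\ell_0]$ with $0<\ell_0<\ell$. Choose $\tau<1$ and $\Gamma<\gamma^*_\beta$ such that
$$\tau\Gamma>\gamma,\qquad\tau\ell_\beta(\Gamma)>\ell_0,$$
and take the corresponding $W$. Fix $x_1\ge1$ outside $\mathcal X$ with $W\ge0$ on $|x|=x_1$. Then fix $X$ with $(1-\tau)(X-1)\ge x_1+1$, and take $L$ from Lemma 4.2. Set
$$\Psi(s)=\tau mW(s+2\pi i)+L(2x^2-y^2),\qquad H_\pm=|T_\pm|e^{\Psi}.$$

If $\beta>0$, let $Q'=\{s\in Q:\operatorname{dist}(s,Z)\ge1/m\}$. If $\beta=0$, let $Q'=Q$. In the latter case $\tau m\Gamma>\gamma m+1$ for large $m$, so $H_\pm$ extend continuously by zero to $Z$. In both cases $\log H_\pm-L(2x^2-y^2)$ are subharmonic near $Q'$.

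Put $Q_\pm=Q'\cap\{\pm x\ge0\}$. We claim that, for large $m$,
$$M:=\max\Big(\max_{Q_+}H_+,\ \max_{Q_-}H_-\Big)\le Cm^3\|f\|.\tag{4.6}$$
Assume that $M>0$ and that $M=H_+(s_*)$ with $s_*=x_*+iy_*\in Q_+$. The argument for $H_-$ is symmetric. There are four cases.

(a) *Suppose $|y_*|\ge9\pi/4$.* The two shifted points in Lemma 4.2(ii) belong to $Q_+$. Indeed, the first has $|y|\le\pi/2$, and the second is at the same distance from $Z$ as $s_*$. For $x>0$ we have $T_+=F_1-s^rF_0$, where
$$F_0=\sum_{k>m}f(k)e^{-ks},\qquad F_1=\sum_{k>m}f^{(r)}(k)e^{-ks}.$$
The lemma, extended by continuity if $x_*=0$, gives $M\le M/2$. So this case does not occur.

(b) *Suppose $x_*\ge X-1$.* For $x=x_1$ and $|y|\le2\pi$ we have $|T_+|\le CM$. Lemma 4.2(i) gives $|F_j|\le CM$ on the line $x=x_1$. Each $e^{ms}F_j$ is an analytic function of $e^{-s}$ in the unit disc, so $|F_j(s)|\le CMe^{-m(x-x_1)}$ for $x\ge x_1$. By Lemma 4.1(iii),
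$$M\le CMe^{-m(x_*-x_1)+\tau mx_*}\le CMe^{-m}.$$
This is impossible for large $m$.

(c) *Suppose $\beta>0$ and $\operatorname{dist}(s_*,Z)\le2/m$.* This distance is at least $1/m$, so (4.4) gives
$$|T_+(s_*)|\le Cm\sum_j|c_j|\le Cme^{\gamma m}\|f\|.$$
By continuity, $\tau W(s_*+2\pi i)=-\tau\Gamma+o(1)\le-\gamma$. Hence $M\le Cm\|f\|$.

(d) *Otherwise*, the closed disc of radius $1/m$ about $s_*$ lies in $Q'$. The mean of $2x^2-y^2$ on its boundary exceeds the value at the center by $1/(2m^2)$. By subharmonicity, some boundary point $s$ satisfies $H_+(s)\ge Me^{L/(2m^2)}$. This point cannot be in $Q_+$, so $-1/m\le x<0$. By (4.5) and Lemma 4.1(iii),
$$Me^{L/(2m^2)}\le H_+(s)\le H_-(s)+|J(s)|e^{\Psi(s)}\le M+Cm\|f\|.$$
Thus $M\le Cm^3\|f\|$, which completes the proof of (4.6).

By Lemma 4.1(iv), there is a fixed $\eta\in(0,1]$ such that $\tau W(s+2\pi i)\ge\ell_0|x|$ for $|s|\le\eta$. Therefore
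$$|T_\pm(s)|\le Cm^3e^{-\ell_0m|x|}\|f\|\qquad(|s|\le\eta,\ \pm x\ge0).\tag{4.7}$$

*Step 3: pairing with the profile.* Let $\Phi(s)=\int\varphi(t)e^{ts}\,dt$. Integration by parts gives $|\Phi(s)|\le C_q|s|^{-q}e^{\ell_0|x|}$ for every integer $q\ge0$. By Fourier inversion,
$$\mathcal E_0(f)=\frac1{2\pi i}\int_{i\mathbb R}\Phi(ms)J(s)\,ds.$$
By (4.5), the part with $|y|\ge\eta$ is $O(m^{-\infty})\|f\|$. On the remaining segment write $J=T_+-T_-$, and move the integral containing $T_\pm$ to the half-circle $|s|=\eta$, $\pm x\ge0$. There (4.7) cancels the exponential growth of $\Phi(ms)$, and the integrand is at most $C_qm^{3-q}\|f\|$ for every $q$. This proves (4.3).

*Step 4: duality.* The quantity $\|f\|$ is the maximum of the norms of the data $(f(k))_k$, $(f^{(r)}(k))_k$ and, for $\beta>0$, $(c_j)_j$. By (4.3) and the Hahn–Banach theorem,
$$\mathcal E_0(f)=\sum_k\mathbf d'_kf(k)-\sum_k\mathbf a'_kf^{(r)}(k)+\Lambda(f),\qquad\|\mathbf a'\|_1+\|\mathbf d'\|_1\le\varepsilon_m.$$
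Here $\Lambda=0$ if $\beta=0$, and $|\Lambda(f)|\le\varepsilon_me^{-\gamma m}\sum_j|c_j|$ if $\beta>0$.

The pair $(\mathbf a^0-\mathbf a',\mathbf d^0-\mathbf d')$ is therefore exact of order $\gamma m$, or satisfies $|R(i\omega)|\le\varepsilon_me^{-\gamma m}$ on the band, respectively. Taking real parts preserves these properties, because the band is symmetric. Poisson summation gives $\sum_k\mathbf a^0_k=1+O(m^{-\infty})$. We can thus normalize the pair by a factor $1+O(m^{-\infty})$, and it remains $(\beta,\gamma)$-accurate for large $m$. $\square$

### 4.2. Variance and Delay Analysis

Theorems 1 and 2 reduce the problem of Section 2 to least squares on the effective window.

**Theorem 3.** *For $0\le\beta\le\pi$ and $0<\gamma<\gamma_\beta^*$,*
$$V_m(\beta,\gamma)=(1+o(1))\,\frac{\kappa_r}{(\ell_\beta(\gamma)K)^{2r+1}}.\tag{4.8}$$
*For $\gamma\ge\gamma^*_\beta$ we have $K^{2r+1}V_m(\beta,\gamma)\to\infty$. If $p=p(K)>r$ and $\limsup p/K<2$, then the least value of $\|\mathbf d\|_2^2$ over admissible pairs that are exact of order $p$ is*
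$$(1+o(1))\,\frac{\kappa_r}{(K^2-p^2/4)^{r+1/2}}.\tag{4.9}$$

*Proof.* For the lower bound in (4.8) we may assume $\|\mathbf d\|_2\le1$, so that $N\le3+\sqrt K$ in Theorem 1. Fix $\ell'\in(\ell,1)$ and let $P(t)=P_r(t/(\ell'm))$, where $P_r$ is the Legendre polynomial. The coefficients of $P$, and its values on $[-m,m]$, are bounded uniformly in $m$. Its $r$th derivative is constant. Since $\sum_k\mathbf a_k=1$, Theorem 1 gives
$$\sum_{|k|<\ell'm}\mathbf d_kP(k)=\frac{(2r)!}{r!\,(2\ell'm)^r}+O(e^{-\delta m}).$$
Also $\sum_{|k|<\ell'm}P(k)^2\sim2\ell'm/(2r+1)$. The Cauchy–Schwarz inequality yields
$$\|\mathbf d\|_2^2\ge(1-o(1))\,\kappa_r(2\ell'm)^{-2r-1}.$$
Now let $\ell'\downarrow\ell$.

For the upper bound, take $\varphi\ge0$ in Theorem 2. The resulting pairs have $\|\mathbf a\|_1\to1$ and $m^{2r+1}\|\mathbf d\|_2^2\to\int|\varphi^{(r)}|^2$. Let $\varphi_*$ be the multiple of $(\ell^2-t^2)_+^r$ with integral one. By Rodrigues' formula, $\varphi_*^{(r)}$ is a multiple of $P_r(t/\ell)$ on $(-\ell,\ell)$. The integral version of the preceding Cauchy–Schwarz step is therefore an equality, and
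$$\int|\varphi_*^{(r)}|^2=\kappa_r(2\ell)^{-2r-1}.$$
Dilation and mollification approximate $\varphi_*$ in $H^r(\mathbb R)$ by nonnegative functions in $C_c^\infty(-\ell,\ell)$ with integral one. This proves (4.8).

The second claim follows because $V_m$ is nondecreasing in $\gamma$ and $\ell_\beta(\gamma)\to0$ as $\gamma\uparrow\gamma_\beta^*$. For (4.9), pass to a subsequence on which $p/m\to\gamma\in[0,4)$. Apply (4.8) at $\gamma\pm\epsilon$, use monotonicity, and let $\epsilon\to0$. If $\gamma=0$, use (3.1) for the lower bound. $\square$

Thus the least-squares rate $K^{-2r-1}$ survives for all orders $p\le(2-\epsilon)K$. On a band, it survives for every exponential accuracy short of $\tan(\beta/8)^{2K}$. Neither threshold can be improved.

**Remark 4.1.** The proof is unchanged if the bound $2$ on $\|\mathbf a\|_1$ is replaced by any bound between $1+\epsilon$ and $e^{o(m)}$. Some bound is needed. For $r<p\le K$, one can take the vector $\mathbf d$ attaining (3.1) and solve a Vandermonde system for $\mathbf a$. When $p$ is proportional to $K$, Theorem 1 shows that this $\mathbf a$ is exponentially large, so it amplifies library noise exponentially.

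The dead zone at the recent end of the window matters when coefficients change abruptly, as the wavespeed does in [12]. Call $m-k$ the *age* of snapshot $k$.

**Corollary 4.3.** *Let $0<\ell''<\ell<\ell'<1$.*

*(i) For admissible $(\beta,\gamma)$-accurate pairs with $\|\mathbf d\|_1\le e^{o(m)}$, bounded changes of $v$ and $g_j$ at ages at most $(1-\ell')m$ change $\Delta t^rb$ and $G_j$ by $O(e^{-\delta m})$.*

*(ii) There are admissible $(\beta,\gamma)$-accurate pairs with $\|\mathbf d\|_2^2=O(K^{-2r-1})$ that place all but $O(m^{-\infty})$ of their weight at ages between $(1-\ell)m$ and $(1-\ell'')m$.*

*(iii) Let $\beta=0$, and let $\mathbf y,\mathbf z\in[-1,1]^K$ vanish for $|k|<\ell'm$. There is a real polynomial $f$ of degree less than $\gamma m$ such that*
$$|f(k)-\mathbf y_k|+|f^{(r)}(k)-\mathbf z_k|\le Ce^{-\delta m}\qquad\text{for all }|k|\le m.$$

*Proof.* Part (i) follows from Theorem 1. Part (ii) follows from Theorem 2 with $\varphi\ge0$ supported in $(\ell'',\ell)$. For (iii), consider the distance in the maximum norm from $(\mathbf y,\mathbf z)$ to the space of polynomial data. By duality it equals the maximum of $\mathbf d\cdot\mathbf y-\mathbf a\cdot\mathbf z$ over pairs that are exact of order $\gamma m$ and satisfy $\|\mathbf a\|_1+\|\mathbf d\|_1\le1$. Theorem 1 bounds this maximum. $\square$

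Up to $o(m)$, the least delay is therefore $m_{\rm dead}=(1-\ell)m$ steps. For exactness of order $p=\gamma m$, it is the smaller root of
$$m_{\rm dead}\,(2m-m_{\rm dead})=(p/4)^2 .$$
At a given order, storing more old snapshots *shortens* the least delay.

**Remark 4.2.** Part (iii) shows that the delay is not peculiar to linear methods. Suppose $v$ is known only to be a polynomial of degree less than $\gamma m$, and both sides of its equation are observed on the window with independent Gaussian errors of fixed variance. Perturb the observations by bounded amounts at $|k|\ge\ell'm$. Their law is then exponentially close, in total variation, to that of unperturbed observations of $v+f$. No test can reliably distinguish the two.

## 5. Worked Examples

The numbers in this section come from closed formulas. No simulations were run.

### 5.1. The cost of exactness

Table 1 evaluates (4.9) relative to the benchmark (3.1). Exactness of order $K$ costs a factor $1.54$ in variance for first-order equations and $2.05$ for second-order equations. The last column is the factor $(1-p/(2K))^{-3}$ for the multistep construction of Section 3.

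| $p/K$ | $\ell$ | $m_{\rm dead}/K$ | optimal, $r=1$ | optimal, $r=2$ | multistep, $r=1$ |
|---|---|---|---|---|---|
| 0.5 | 0.968 | 0.016 | 1.10 | 1.18 | 2.37 |
| 1 | 0.866 | 0.067 | 1.54 | 2.05 | 8 |
| 1.5 | 0.661 | 0.169 | 3.46 | 7.90 | 64 |

*Table 1. Effective fraction, delay and variance factors as $K\to\infty$.*

### 5.2. The wave equation with nine snapshots

Let $r=2$, and let the pair be even with $\sum_k\mathbf a_k=1$. Then
$$\frac{D(s)}{A(s)}=\mu+\nu s^2+O(s^4),\qquad\mu=\sum_k\mathbf d_k,\quad\nu=\tfrac12\sum_kk^2(\mathbf d_k-\mu\mathbf a_k).$$
A plane wave with wavevector $\xi$ solving $\partial_{tt}u=\nabla^2u$ corresponds to $s=\pm i|\xi|\Delta t$. Hence band-limited solutions satisfy, up to $O(\Delta t^2)$, the discrete weak form of the Klein–Gordon equation
$$\partial_{tt}u=\nu\nabla^2u+\mu\,\Delta t^{-2}u.$$

For $K=9$, the test function of [12] is proportional to $(16-t^2)_+^9$. With $S=156\,006\,463\,404$, its pair is
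$$\mathbf a_k=\frac{(16-k^2)^9}{S},\qquad\mathbf d_k=\frac{18(16-k^2)^7(17k^2-16)}{S}.$$
Summation gives $\mu=-19\,615\,176/S\approx-1.257\times10^{-4}$ and $\nu\approx0.997$. At the timestep $\Delta t=0.0122$ used in [12],
$$\mu\,\Delta t^{-2}\approx-0.84,$$
in agreement with the reported term of about $-0.8u$. This is a mass term. It is present without noise, and it grows when $\Delta t$ is reduced at fixed memory. The calculation does not address the occasional failures reported for $K=13$ at high noise.

At this window size the term can be removed at no cost in variance. Convolve Numerov's pair, $\frac1{12}(1,10,1)$ and $(1,-2,1)$, with $\frac1{462}(28,63,90,100,90,63,28)$. The result is
$$\mathbf a=\tfrac1{5544}(28,343,748,1063,1180,1063,748,343,28),$$
$$\mathbf d=\tfrac1{462}(28,7,-8,-17,-20,-17,-8,7,28).$$
This pair is admissible and exact of order $6$, so $\mu=0$ and $\nu=1$. It attains (3.1), with $\|\mathbf d\|_2^2=1/77$. The pair of [12] has $\|\mathbf d\|_2^2\approx0.339$, about $26$ times as much.

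## 6. Conclusions

Accuracy of discrete integration by parts shortens the usable memory from $K$ snapshots to $\ell K$, with $\ell$ given by (4.1) for every order of time derivative. The same fraction determines the attainable profiles, the least variance and the least delay. For polynomial exactness and a given $K$, an optimal pair can be computed once, before any data arrive, from a convex quadratic program.

The theorems are asymptotic in $K$, and we have not optimized the constants in their error terms. They concern the bias and variance of a row of the regression, and do not give the risk of the thresholded online estimator. The constructed weights $\mathbf a$ have negative part $O(m^{-\infty})$, but we have not shown that they can be taken exactly nonnegative. A natural next case is that of spatial test functions, for which several derivatives must be accurate at once.

## Appendix A. Proof of Lemma 4.1

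Choose $\theta$ with $\Gamma_\beta(\theta)=\Gamma$, and let $\Sigma=i[\theta,4\pi-\theta]+4\pi i\mathbb Z$. For $x>0$, define
$$h(s)=\left(1+\frac{\cos(\beta/2)-\cos(\theta/2)}{\cosh(s/2)-\cos(\beta/2)}\right)^{1/2}.$$
The radicand is nonpositive or infinite only when $\cosh(s/2)\in[\cos(\theta/2),\cos(\beta/2)]$, which forces $x=0$. The principal root is therefore analytic for $x>0$.

The boundary values of $h$ are positive inside the segments of $B$ and $\Sigma$, and purely imaginary in the gaps between them. It is unbounded only at $\pm i\beta+4\pi i\mathbb Z$. If $\beta>0$, these are inverse square-root singularities. If $\beta=0$, then near the origin $h(s)-\Gamma/s$ is an odd analytic function with real Taylor coefficients.

Set
$$W(s)=\operatorname{Re}\int_{2\pi i}^sh(z)\,dz\quad(x\ge0),\qquad W(-x+iy)=W(x+iy),$$
integrating through the right half-plane, with $W=-\infty$ on $B$ if $\beta=0$. Then $W$ is continuous. For $x>0$ it satisfies $W_x=\operatorname{Re}h$ and $W_y=-\operatorname{Im}h$.

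(i) We have $h(\bar s)=h(\bar s+4\pi i)=\overline{h(s)}$. Hence $W$ is symmetric about both $y=0$ and $y=2\pi$, which gives evenness and periodicity. For $x>0$ and $0<y<2\pi$,
$$\operatorname{Im}\cosh(s/2)=\sinh(x/2)\sin(y/2)>0.$$
The radicand, and therefore $h$, has negative imaginary part there. Thus $W_y>0$.

(ii) Away from the endpoints of the segments, the distributional Laplacian of $W$ is the measure $2\operatorname{Re}h(0^++iy)\,dy$ on the imaginary axis. This measure is nonnegative and vanishes in the gaps. The endpoints are isolated and $W$ is bounded above near them, so they are removable for subharmonicity.

Since $h$ is real on the segments, $W$ is constant on each of them. It vanishes on $\Sigma$ because $W(2\pi i)=0$. For $\beta>0$, monotonicity gives
$$W(i\beta)=-\int_\beta^\theta|h(i\omega)|\,d\omega=-\Gamma.$$
For $\beta=0$, the expansion of $h$ shows that $W-\Gamma\log|s|$ is, for small $s$ with $x>0$, the real part of an even analytic function with real coefficients. This real part is even in $x$, so the identity holds on a full punctured neighborhood of $0$.

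(iii) For $x>0$,
$$h(x+2\pi i)^2=\frac{\cosh(x/2)+\cos(\theta/2)}{\cosh(x/2)+\cos(\beta/2)}\in(0,1).$$
Together with (i), this gives $W(s)\le W(x+2\pi i)\le|x|$. Also $h=1+O(e^{-x/2})$ uniformly for $x\ge1$, so $W-|x|$ is bounded for $|x|\ge1$.

(iv) Near $2\pi i$, the function $W$ vanishes on the imaginary axis. As $s\to2\pi i$ from the right,
$$W_x\to h(2\pi i)=\frac{\cos(\theta/4)}{\cos(\beta/4)}=\ell_\beta(\Gamma).$$
Integrating in $x$ proves the claim. $\square$

## Appendix B. Proof of Lemma 4.2

(i) By periodicity it suffices to consider $0\le y\le2\pi$. There
$$F_0(s)=\frac{F(s-2\pi i)-F(s)}{s^r-(s-2\pi i)^r},\qquad F_1(s)=F(s)+s^rF_0(s),$$
and the denominator is bounded away from zero because $x\notin\mathcal X$.

(ii) By symmetry, take $\frac{9\pi}4\le y\le\frac{5\pi}2$. Then
$$\tfrac\pi4\le\operatorname{Im}s_1\le\tfrac\pi2,\qquad\tfrac{3\pi}2\le|\operatorname{Im}s_2|\le\tfrac{7\pi}4.$$
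In particular $|s_1|<|s_2|$, so $s_1^r\ne s_2^r$. Each of $F_0$ and $F_1$ takes a single value at the three points $s,s_1,s_2$, and hence
$$F(s)=\frac{s^r-s_2^r}{s_1^r-s_2^r}\,F(s_1)+\frac{s_1^r-s^r}{s_1^r-s_2^r}\,F(s_2).$$
By compactness, the moduli of the two coefficients sum to at most some $C_X\ge1$ when $|x|\le X$. Since $y^2-(\operatorname{Im}s_j)^2\ge2\pi^2$, the choice $L=\log(2C_X)/(2\pi^2)$ gives the stated inequality.

Finally, Lemma 4.1(i) gives $W(s_1)\le W(s_2)=W(s)$. By periodicity,
$$W(s+2\pi i)=W(s_2+2\pi i)=W(s_1)\le W(s)=W(s_1+2\pi i).\qquad\square$$
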